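# Bilevel optimization with traffic equilibrium constraints: a short proof of the convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal and Lamperski proved that a double-loop gradient method for bilevel problems with entropy-regularized traffic equilibrium constraints approaches stationarity at the rate $\mathcal O(1/K)+\mathcal O(\lambda^D)$. Here $K$ and $D$ count outer and inner iterations, and $0<\lambda<1$. Their proof rests on a linear matrix inequality from robust control. This paper gives a short, self-contained proof in which the Jacobian of the inner update is never computed. Each inner step shrinks the Kullback–Leibler divergence from the equilibrium, and a Taylor expansion of this inequality yields the one matrix estimate that is needed. The result holds under the same assumptions, for larger step sizes, and for every $D\ge1$.

## 1. Introduction.

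A planner who sets tolls, road capacities or signal timings must anticipate how travelers will reroute. Equilibrium route flows minimize a convex potential (Beckmann et al. [2]). After adding an entropy term $\eta\psi$ to this potential, the planner faces the bilevel problem

$$
\min_{y\in\mathcal C}\ F(y)=f(h^*(y),y),\qquad
h^*(y)=\arg\min_{h\in\mathcal H}\ \big\{g^\eta(h,y):=g(h,y)+\eta\psi(h)\big\}, \tag{1}
$$

where $y$ is the planner's decision and the route flow $h$ ranges over a product of simplices $\mathcal H$.

One can estimate $\nabla F$ by running mirror descent on the lower level and differentiating through its iterations, as in Li et al. [8]. Goyal and Lamperski [4, Theorems 1 and 2] established the rate $\mathcal O(1/K)+\mathcal O(\lambda^D)$ for such a method. The main difficulty is to show that the derivatives of the inner iterates converge geometrically, uniformly in $y$. To do so, they compute and factor the Jacobian of the inner update, verify a block matrix inequality by Schur complements, and treat early and late inner iterations separately. They also track the warm-start error across outer iterations. Their argument takes 24 lemmas, and we know of no other proof.

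General results on differentiating iterative methods, which go back to Gilbert [3], leave this difficulty in place. Grazzi et al. [5] and Mehmood et al. [10] assume that the update is a contraction, whereas here its Jacobian can have norm above one [4, Example 1]. Mehmood and Ochs [11] need contraction only at the fixed point, but they take it as a hypothesis and obtain an eventual rate at a single parameter value. Pauwels and Vaiter [12] handle another entropic iteration, Sinkhorn's algorithm, through an explicit spectral analysis.

### 1.1. Our contributions.

1. We obtain contraction at the fixed point directly from the inequality that proves convergence of mirror descent (Lemma 2). This replaces all of the matrix analysis in [4].
2. We derive both the smoothness of $F$ and the gradient error bound from one perturbation inequality (Lemma 3). The error bound is uniform over inner starting points, so neither a burn-in period nor a warm-start analysis is needed.
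3. We recover both theorems of [4], with wider step-size ranges and no threshold on $D$.

Several ingredients are borrowed. The invariant set in Lemma 1(a), its proof, and the weight $\operatorname{diag}(1/h^*)$ in our norm come from [4]. Lemma 1(b) is the relative-smoothness argument of Bauschke et al. [1] and Lu et al. [9]. Lemma 2 is an instance of the classical principle that exponential stability passes to the linearization (see Khalil [7, Chapter 4]). Lemma 5 combines an error recursion of the kind used in [5, 10] with a discrete Gronwall bound. Treating the outer loop as an inexact projected gradient method is standard; see Grazzi et al. [6]. We prove each of these steps below and use no result from these works.

### 1.2. Outline.

Section 2 fixes the setting, and Section 3 states the algorithm and the theorems. Section 4 specializes them to routing games. Section 5 contains the entire proof.

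## 2. Problem setup.

In (1), the set $\mathcal C\subseteq\mathbb R^m$ is closed and convex, and $\eta>0$. The lower-level feasible set is $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_N\subset\mathbb R^d$, where $\mathcal H_i$ is the probability simplex in $\mathbb R^{d_i}$. The regularizer is $\psi(h)=\sum_{i,j}(h_{ij}\ln h_{ij}-h_{ij})$. For each $y\in\mathcal C$ the function $g(\cdot,y)$ is convex on $\mathcal H$, so $h^*(y)$ exists and is unique.

### 2.1. Assumptions.

Derivatives are understood in the usual sense: $f$ and $\nabla_hg$ are continuously differentiable near $\mathcal H\times\mathcal C$. The following conditions restate (U1)–(U2) and (L1)–(L6) of [4].

**Assumption 1.** On $\mathcal H\times\mathcal C$, the gradient $\nabla f$ is $L_f$-Lipschitz and $\|\nabla f\|\le\Omega_f$.

**Assumption 2.** On $\mathcal H\times\mathcal C$, we have $\|\nabla_hg\|\le\Omega_g$ and $\|\nabla_h^2g\|\le L_g$. The matrix $\nabla_y\nabla_hg$ is bounded there, and both $\nabla_h^2g$ and $\nabla_y\nabla_hg$ are Lipschitz in $(h,y)$.

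### 2.2. Notation.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Logarithms act entrywise, and softmax acts blockwise: $\operatorname{softmax}(a)_{ij}=e^{a_{ij}}/\sum_l e^{a_{il}}$. A vector is *positive* if all its entries are.

For $u,h\in\mathcal H$ with $h$ positive, $\mathrm{KL}(u,h)=\langle u,\ln u-\ln h\rangle$ is the Bregman divergence of $\psi$, with $0\ln0=0$. Since $\nabla^2\psi(h)=\operatorname{diag}(1/h)\succeq I$,

$$
\mathrm{KL}(u,h)\ge\tfrac12\|u-h\|^2. \tag{2}
$$

The tangent space of $\mathcal H$ is $V=\{v\in\mathbb R^d:\sum_jv_{ij}=0\text{ for all }i\}$, and $V^m$ denotes the $d\times m$ matrices with columns in $V$. With $d_{\max}=\max_id_i$, put

$$
\nu=e^{-2\Omega_g/\eta}/d_{\max},\qquad
\widetilde{\mathcal H}=\{h\in\mathcal H:\ h_{ij}\ge\nu\text{ for all }i,j\}.
$$

The set $\widetilde{\mathcal H}$ is compact and convex, and it contains the point whose blocks are uniform.

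## 3. Main results.

### 3.1. Gradient estimation.

Let $R_*(y)$ be the Jacobian of $h^*$, whose existence is shown in Section 5.1. By the chain rule,

$$
\nabla F(y)=G(R_*(y),h^*(y),y),\qquad
G(R,h,y):=\nabla_yf(h,y)+R^\top\nabla_hf(h,y). \tag{3}
$$

The algorithm evaluates $G$ at approximations of $R_*(y)$ and $h^*(y)$.

### 3.2. Algorithm.

A mirror descent step of size $\alpha$ multiplies $h$ entrywise by $\exp(-\alpha\nabla_hg^\eta(h,y))$ and renormalizes each block. With $q=1-\eta\alpha$, this step and the corresponding derivative update are

$$
\begin{aligned}
T(h,y)&=\operatorname{softmax}\big(q\ln h-\alpha\nabla_hg(h,y)\big),\\
\Phi(R,h,y)&=\partial_hT(h,y)\,R+\partial_yT(h,y).
\end{aligned}\tag{4}
$$

**Algorithm 1** (Goyal and Lamperski [4]). Choose $y^0\in\mathcal C$ and $h^{0,0}\in\widetilde{\mathcal H}$. For $k=0,\dots,K-1$:

1. Put $R_{k,0}=0$ and, if $k>0$, $h^{k,0}=h^{k-1,D}$.
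2. For $t=0,\dots,D-1$, put $h^{k,t+1}=T(h^{k,t},y^k)$ and $R_{k,t+1}=\Phi(R_{k,t},h^{k,t},y^k)$.
3. Put $\widehat\nabla F(y^k)=G(R_{k,D},h^{k,D},y^k)$ and $y^{k+1}=\operatorname{Proj}_{\mathcal C}\big(y^k-\beta\widehat\nabla F(y^k)\big)$.

### 3.3. Convergence rates.

Let $L_F>0$ be any Lipschitz constant of $\nabla F$ on $\mathcal C$; Lemma 4 shows that one exists. From now on, Assumptions 1 and 2 hold and $\alpha,\beta,\lambda$ are any numbers with

$$
0<\alpha\le\frac1{L_g+\eta},\qquad 0<\beta\le\frac1{L_F},\qquad 1-\eta\alpha<\lambda<1. \tag{5}
$$

Write $\Delta=F(y^0)-\inf_{\mathcal C}F$. The constant $\Gamma$ below is given in Lemma 5. It depends only on $\eta,\alpha,\lambda$, the dimensions, and the constants in the assumptions.

**Theorem 1.** *If $\mathcal C=\mathbb R^m$, then for all $K,D\ge1$ the iterates of Algorithm 1 obey*

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla F(y^k)\|^2\le\frac{8\Delta}{\beta K}+10\,\Gamma^2\lambda^D .
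$$

**Theorem 2.** *Let $\mathcal C$ be any closed convex set, with normal cone $N_{\mathcal C}(y)=\{z:\langle z,y'-y\rangle\le0\ \ \forall y'\in\mathcal C\}$. For all $K,D\ge1$ the iterates of Algorithm 1 obey*

$$
\frac1K\sum_{k=1}^{K}\operatorname{dist}^2\big(-\nabla F(y^k),N_{\mathcal C}(y^k)\big)\le\frac{20\Delta}{\beta K}+25\,\Gamma^2\lambda^D .
$$

**Remark 1.** Theorems 1 and 2 of [4] follow on taking $\overline\alpha=1/(L_g+\eta)$, $\overline\beta=1/L_F$, any $\underline\beta\in(0,\overline\beta]$, and $D^0=1$. The proof in [4] requires $\alpha\le1/(L_g+\eta/\nu)$ and $\beta\le7/(48L_F)$, and it gives $\lambda=1-\eta\alpha/2$. All these values are covered by (5).

**Remark 2.** As in [4, Lemma 11], reading the first term as $\mathcal O(1/K)$ presupposes $\Delta<\infty$. The example $f(h,y)=y$ on $\mathcal C=\mathbb R$ shows that this cannot be dropped. The constant $\Gamma$ is very large when $\nu$ is small, and we do not claim that it improves on the corresponding constant in [4].

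## 4. Example application.

In a routing game, a demand-weighted incidence matrix $A$ converts route flows $h$ into link flows $Ah$. If $\tau_a(x,y)$ is the travel time on link $a$ at flow $x$, the potential is

$$
g(h,y)=\sum_a\int_0^{(Ah)_a}\tau_a(x,y)\,dx .
$$

It is convex in $h$ when each $\tau_a$ is nondecreasing in $x$. If $f$ and the $\tau_a$ are twice continuously differentiable and $\mathcal C$ is compact, then both assumptions hold and $\Delta<\infty$.

The wider range for $\alpha$ matters when the regularization is weak. Take the values $L_g=\Omega_g=1$, $\eta=0.02$ and $d_{\max}=30$ used in [4, Example 1]. The condition in [4] then forces $\alpha<10^{-43}$, while (5) allows $\alpha=0.98$.

## 5. Proofs.

Section 5.1 studies one inner step and ends with the key inequality (8). Sections 5.2 and 5.3 apply it to the smoothness of $F$ and to the gradient error. Section 5.4 completes the proof. Throughout, $\rho=\sqrt q$. By (5), $0\le\alpha L_g\le q<1$.

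### 5.1. Lower-level problem.

**Lemma 1.** *Fix $y\in\mathcal C$ and write $h^*=h^*(y)$.*

*(a) The map $T(\cdot,y)$ sends $\widetilde{\mathcal H}$ into itself.*

*(b) For every positive $h\in\mathcal H$, we have $\mathrm{KL}(h^*,T(h,y))\le q\,\mathrm{KL}(h^*,h)$.*

*(c) If $h^0\in\widetilde{\mathcal H}$ and $h^{t+1}=T(h^t,y)$, then $\|h^t-h^*\|\le B\rho^t$, where $B=\sqrt{2N\ln(1/\nu)}$. Moreover, $h^*$ lies in $\widetilde{\mathcal H}$ and is the unique positive fixed point of $T(\cdot,y)$.*

*Proof of Lemma 1.* We suppress $y$ and write $h^+=T(h)$.

(a) The entries of $\nabla g(h)$ lie in $[-\Omega_g,\Omega_g]$, and $\sum_lh_{il}^q\le d_{\max}^{1-q}$ by concavity. So for $h\in\widetilde{\mathcal H}$,

$$
h^+_{ij}\ge\frac{e^{-2\alpha\Omega_g}}{d_{\max}^{1-q}}\,\nu^q=\nu^{1-q}\nu^q=\nu .
$$

(b) For $u\in\mathcal H$ define

$$
E(u)=q\,\mathrm{KL}(u,h)-\alpha\big[g(u)-g(h)-\langle\nabla g(h),u-h\rangle\big].
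$$

The bracket lies between $0$ and $\frac{L_g}2\|u-h\|^2$. Hence (2) and $\alpha L_g\le q$ give $0\le E(u)\le q\,\mathrm{KL}(u,h)$. Since $q+\eta\alpha=1$ and each block of $u$ sums to one,

$$
\alpha g^\eta(u)+E(u)=\langle u,\ \ln u-q\ln h+\alpha\nabla g(h)\rangle+\kappa=\mathrm{KL}(u,h^+)+\kappa',
$$

where $\kappa$ and $\kappa'$ do not depend on $u$. Subtract the identity at $u=h^+$ from the identity at $u=h^*$. As $h^*$ minimizes $g^\eta$,

$$
\mathrm{KL}(h^*,h^+)=\alpha\big[g^\eta(h^*)-g^\eta(h^+)\big]+E(h^*)-E(h^+)\le q\,\mathrm{KL}(h^*,h).
$$

(c) By (2) and (b),

$$
\tfrac12\|h^t-h^*\|^2\le q^t\,\mathrm{KL}(h^*,h^0)\le q^tN\ln(1/\nu).
$$

Thus $h^t\to h^*$, and (a) gives $h^*\in\widetilde{\mathcal H}$. Taking $h=h^*$ in (b) shows that $T(h^*)=h^*$. For any positive fixed point $h$, (b) forces $\mathrm{KL}(h^*,h)=0$. ∎

For a vector or matrix $X$ with $d$ rows, define $|X|_y=\|\operatorname{diag}(h^*(y))^{-1/2}X\|$. The entries of $h^*(y)$ lie in $[\nu,1]$, so

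$$
\|X\|\le|X|_y\le\nu^{-1/2}\|X\|. \tag{6}
$$

Because $T$ takes values in $\mathcal H$, the columns of its Jacobian lie in $V$. In particular, $\Phi$ takes values in $V^m$. Let $M_y=\partial_hT(h^*(y),y)$.

**Lemma 2.** *For $y\in\mathcal C$ and $v\in V$, we have $|M_yv|_y\le\rho|v|_y$. Consequently $|M_yR|_y\le\rho|R|_y$ for all $R\in V^m$.*

*Proof of Lemma 2.* Write $h^*=h^*(y)$. The entries of any $w\in V$ sum to zero, so as $w\to0$ in $V$,

$$
\mathrm{KL}(h^*,h^*+w)=-\sum_{i,j}h^*_{ij}\ln\Big(1+\frac{w_{ij}}{h^*_{ij}}\Big)=\tfrac12|w|_y^2+o(\|w\|^2).
$$

For small $s$, the point $h=h^*+sv$ is positive and lies in $\mathcal H$, and $T(h,y)=h^*+sM_yv+o(s)$. Lemma 1(b) therefore reads

$$
\tfrac12s^2|M_yv|_y^2\le\tfrac12qs^2|v|_y^2+o(s^2).
$$

Divide by $s^2$ and let $s\to0$. For the matrix bound, take $v=Ra$ and maximize over unit vectors $a$. ∎

By Lemma 2, $I-M_y$ is invertible on $V$. Apply the implicit function theorem to $h=T(h,y)$, with $h$ in the affine hull of $\mathcal H$. Near each point of $\mathcal C$ it gives a $C^1$ branch of positive fixed points, and by Lemma 1(c) this branch agrees with $h^*$ on $\mathcal C$. Its Jacobian $R_*(y)\in V^m$ satisfies

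$$
R_*(y)=\Phi(R_*(y),h^*(y),y)=M_yR_*(y)+\partial_yT(h^*(y),y). \tag{7}
$$

This justifies (3), including at boundary points of $\mathcal C$. The equation $h=T(h,y)$ says that $\nabla_hg^\eta(h,y)$ is constant within each block. Hence $R_*$ and $\nabla F$ do not depend on $\alpha$.

We also need regularity of the full Jacobian $T'=[\partial_hT\ \ \partial_yT]$. The first and second derivatives of softmax are polynomials in its values, so they are bounded. By Assumption 2 and the bound $h_{ij}\ge\nu$, the argument of softmax in (4) has a bounded, Lipschitz Jacobian on the convex set $\widetilde{\mathcal H}\times\mathcal C$. The chain rule then gives a constant $L_T$ such that, on this set, $\|T'\|\le L_T$ and $T'$ is $L_T$-Lipschitz. Put $c=L_T/\sqrt\nu$.

**Lemma 3.** *Let $y,y'\in\mathcal C$, $h\in\widetilde{\mathcal H}$ and $R\in V^m$, and put $\delta=\|h-h^*(y)\|+\|y'-y\|$. Then*

$$
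|\Phi(R,h,y')-R_*(y)|_y\le\rho\,|R-R_*(y)|_y+c\,\delta\,(1+\|R\|). \tag{8}
$$

*Proof of Lemma 3.* By (7),

$$
\Phi(R,h,y')-R_*(y)=M_y\big(R-R_*(y)\big)+\big[T'(h,y')-T'(h^*(y),y)\big]\begin{bmatrix}R\\ I\end{bmatrix}.
$$

Bound the first term by Lemma 2, and the second by (6) and the Lipschitz property of $T'$. ∎

### 5.2. Smoothness of $F(y)$.

Equation (7) and Lemma 2 give $|R_*(y)|_y\le\rho|R_*(y)|_y+c$. Therefore

$$
\|R_*(y)\|\le|R_*(y)|_y\le C_0:=\frac c{1-\rho}. \tag{9}
$$

In the setting of Lemma 3, add and subtract $G(R_*(y),h,y')$ and use Assumption 1 to obtain

$$
\|G(R,h,y')-\nabla F(y)\|\le\Omega_f\|R-R_*(y)\|+(1+C_0)L_f\,\delta. \tag{10}
$$

**Lemma 4.** *The gradient $\nabla F$ is Lipschitz on $\mathcal C$ with constant $(1+C_0)^2(\Omega_fC_0+L_f)$.*

*Proof of Lemma 4.* Take $h=h^*(y')$ and $R=R_*(y')$. By (9) and the convexity of $\mathcal C$, the map $h^*$ is $C_0$-Lipschitz, so $\delta\le(1+C_0)\|y'-y\|$. By (7), $\Phi(R,h,y')=R$. Thus (8) rearranges to

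$$
|R-R_*(y)|_y\le C_0(1+C_0)\,\delta .
$$

Insert this into (10), where $G(R,h,y')=\nabla F(y')$. ∎

### 5.3. Gradient estimation error.

**Lemma 5.** *Put $\sigma=\sqrt\lambda\in(\rho,1)$ and*

$$
W=(1+2C_0)\exp\Big(\frac{cB}{\sigma-\rho}\Big),\qquad \Gamma=\Omega_fW+(1+C_0)L_fB .
$$

*Then $\|\widehat\nabla F(y^k)-\nabla F(y^k)\|\le\Gamma\sigma^D$ for every $k$ and $D$.*

*Proof of Lemma 5.* Fix $k$ and write $y=y^k$. By Lemma 1, all inner iterates lie in $\widetilde{\mathcal H}$, and $\|h^{k,t}-h^*(y)\|\le B\rho^t$. Define

$$
x_t=|R_{k,t}-R_*(y)|_y,\qquad w_t=1+C_0+\sigma^{-t}x_t .
$$

By (9), $w_0\le1+2C_0$ and $1+\|R_{k,t}\|\le w_t$. Since $R_{k,t}\in V^m$ and $\rho<\sigma$, inequality (8) with $y'=y$ gives

$$
x_{t+1}\le\sigma x_t+cB\rho^tw_t .
$$

Dividing by $\sigma^{t+1}$ and adding $1+C_0$ yields

$$
w_{t+1}\le\Big(1+\frac{cB\rho^t}{\sigma^{t+1}}\Big)w_t .
$$

Now $1+a\le e^a$ and $\sum_{t\ge0}\rho^t/\sigma^{t+1}=1/(\sigma-\rho)$, so $w_t\le W$ for all $t$. Hence $\|R_{k,D}-R_*(y)\|\le x_D\le W\sigma^D$. Finally, apply (10) with $R=R_{k,D}$, $h=h^{k,D}$ and $y'=y$, for which $\delta\le B\sigma^D$. ∎

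### 5.4. Proof of Theorems 1 and 2.

Let $\varepsilon=\Gamma\sigma^D$, so that $\varepsilon^2=\Gamma^2\lambda^D$. Put

$$
p^k=(y^k-y^{k+1})/\beta,\qquad z^{k+1}=p^k-\widehat\nabla F(y^k).
$$

The optimality condition for the projection is $z^{k+1}\in N_{\mathcal C}(y^{k+1})$. Testing it at $y^k\in\mathcal C$ gives $\langle z^{k+1},p^k\rangle\le0$. With Lemma 5, this implies

$$
\langle\nabla F(y^k),p^k\rangle\ge\|p^k\|^2-\varepsilon\|p^k\|.
$$

Since $\nabla F$ is $L_F$-Lipschitz and $\beta L_F\le1$,

$$
\begin{aligned}
F(y^{k+1})-F(y^k)&\le-\beta\langle\nabla F(y^k),p^k\rangle+\tfrac\beta2\|p^k\|^2\\
&\le-\tfrac\beta2\|p^k\|^2+\beta\varepsilon\|p^k\|
\ \le\ -\tfrac\beta4\|p^k\|^2+\beta\varepsilon^2 .
\end{aligned}
$$

Summing over $k$ gives

$$
\frac1K\sum_{k=0}^{K-1}\|p^k\|^2\le\frac{4\Delta}{\beta K}+4\varepsilon^2. \tag{11}
$$

*Proof of Theorem 1.* Here $p^k=\widehat\nabla F(y^k)$, so $\|\nabla F(y^k)\|^2\le2\|p^k\|^2+2\varepsilon^2$. Average over $k$ and use (11). ∎

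*Proof of Theorem 2.* The distance from $-\nabla F(y^{k+1})$ to $N_{\mathcal C}(y^{k+1})$ is at most

$$
\begin{aligned}
\|\nabla F(y^{k+1})+z^{k+1}\|
&\le\|\nabla F(y^{k+1})-\nabla F(y^k)\|+\|\nabla F(y^k)-\widehat\nabla F(y^k)\|+\|p^k\|\\
&\le2\|p^k\|+\varepsilon .
\end{aligned}
$$

By the Cauchy–Schwarz inequality, its square is at most $5\|p^k\|^2+5\varepsilon^2$. Average over $k=0,\dots,K-1$ and use (11). ∎
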